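\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{The bias of self-tuned rejuvenation in high-dimensional sequential Monte Carlo: an exact law and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper computes the error that a sequential Monte Carlo sampler makes by tuning its Metropolis proposal on the covariance of its own particles. For every fixed covariance the move preserves the target, and in fixed dimension the tuning is known to leave the asymptotic variance unchanged. In dimension $d$ with $N$ particles it nevertheless contracts the ensemble. First, along Gaussian paths with at least $d$ stages, we prove that the logarithm of the estimated normalizing constant is displaced by $\kappa\,(d/2N)\log(\det\Sigma_0/\det\Sigma_T)$, where $\Sigma_0,\Sigma_T$ are the initial and final covariances and $\kappa$ is explicit. When this log-determinant and the number of Metropolis steps per stage are of order $d$, the estimate is consistent if and only if $N/d^2\to\infty$. Adding stages does not help, and we find the exact trade-off between particles and Metropolis steps. Second, an independent run that reuses the same proposal matrices is unbiased, and is consistent for $N$ nearly linear in $d$. Third, when $d/N\to c$, even a preconditioner with perfectly repaired eigenvalues turns exact samples into samples at nonvanishing total variation distance from the target. All results concern the algorithm with its accept--reject step and its resampling, without a diffusion approximation.
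\end{abstract}

\section{Introduction}

A Metropolis kernel can preserve its target for every proposal covariance and still spoil an exact sample. This happens when the covariance is computed from the particles that are about to be moved, which is the usual way to tune a sequential Monte Carlo (SMC) sampler \cite{chopin,bjkt}.

Song et al.\ \cite{source}, building on \cite{songlam}, describe the resampled ensemble covariance when $d/N\to c$ and repair its spectrum. They use the repaired matrix only as a Metropolis preconditioner, on the grounds that its errors then affect the speed of mixing and leave the target alone. Much of adaptive SMC rests on the same reasoning. It overlooks the dependence between the matrix and the particles, and our aim is to determine what that dependence costs.

The mechanism is simple. By chance, an ensemble is too wide in some directions and too narrow in others. A proposal tuned on it takes longer steps in the wide directions. Excess variance is therefore removed faster than missing variance is restored, and the cloud contracts. The effect is quadratic in the covariance error, so a central limit theorem in fixed dimension cannot see it. However, all $d^2$ entries contribute with the same sign. We prove that the estimate $\widehat Z$ of the normalizing constant obeys
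\[
\log\frac{\widehat Z}{Z}\approx\kappa\,\frac{d}{2N}\,\log\frac{\det\Sigma_0}{\det\Sigma_T}.
\]
In a Bayesian model, half the log-determinant ratio is the volume penalty in the log evidence. The sampler discounts that penalty by the fraction $\kappa d/N$. The leading error is deterministic, so comparing independent runs of the same size does not reveal it.

\subsection{Earlier work and the remaining gap}

\emph{Samplers with prescribed kernels.} Resample--move algorithms and SMC samplers were developed in \cite{gb,chopin,ddj}. With kernels fixed in advance, $\widehat Z$ is unbiased \cite{delmoral}. Order $d$ tempering stages then stabilize the algorithm on product targets \cite{bcj,bcjw}; recent finite-sample complexity bounds are in \cite{lcv}.

\emph{Adaptive samplers.} The closest work is by Beskos, Jasra, Kantas and Thiery \cite{bjkt}. As $N\to\infty$ with the model fixed, they prove consistency and show that tuning invariant kernels does not change the asymptotic variance. They also raise and discuss the effect of the dimension of the tuned statistic. That tuning forfeits exact unbiasedness, and that a pilot run restores it, is well known. To our knowledge, the size of the error in high dimension and the ensemble size needed to remove it have not been determined. For MCMC, a preconditioner learned beforehand needs only moderate accuracy \cite{hmn}.

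\emph{Ensemble Langevin dynamics.} In continuous time, preconditioning by the ensemble covariance breaks invariance unless a drift correction with coefficient $(d+1)/N$ is added \cite{nr,gnr}. Ensemble MCMC can avoid the problem by tuning each group of walkers on the others \cite{lmw}. That correction is the infinitesimal form of the effect studied here. It does not account for finite moves, rejections, resampling or normalizing constants.

\emph{Scaling of the Metropolis algorithm.} Our constant $h$ is the speed found in \cite{rgg}, and our constant $a$ is the linearized rate of the radial fluid limit of \cite{crr}. Those limits resolve the energy on the scales $\sqrt d$ and $d$. Locating the threshold requires its mean to accuracy $o(1)$, uniformly over polynomially many interacting cycles.

Three results address this gap.
\begin{enumerate}[leftmargin=*]
\item \textbf{The bias law.} Theorem~\ref{thm:main} gives the leading error of $\log\widehat Z$, and Corollary~\ref{cor} turns it into a necessary and sufficient condition for consistency.
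\item \textbf{Dependence as the cause.} The same noisy matrices are harmless when applied to independent particles (Theorem~\ref{thm:pilot}). Table~\ref{tab} shows the resulting separation.
\item \textbf{A limit on spectral repair.} Correcting the eigenvalues while keeping the sample eigenvectors does not restore target preservation (Theorem~\ref{thm:lift}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Limits in probability under (A1)--(A2) below, when $L/d$ and $d^{-1}\log(\det\Sigma_0/\det\Sigma_T)$ have finite positive limits; $L$ counts Metropolis steps per stage.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Ensemble size & Tuned on itself & Tuned on an independent run\\
\midrule
$N/d^2\to0$ & $\widehat Z/Z\to\infty$ & $\widehat Z/Z\to1$\\
$N/d^2\to$ positive constant & $\widehat Z/Z\to$ constant $>1$ & $\widehat Z/Z\to1$\\
$N/d^2\to\infty$ & $\widehat Z/Z\to1$ & $\widehat Z/Z\to1$\\
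\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:law} defines the sampler and states the law. Section~\ref{sec:cycle} contains the estimates behind it, and Section~\ref{sec:target} the two complementary theorems. All proofs follow the references.

\section{The sampler and the bias law}\label{sec:law}

\subsection{The self-tuned sampler}

Let $\pi_k=\mathcal N(\theta_k,\Sigma_k)$, $0\le k\le T$, be targets on $\mathbb R^d$. Fix $\ell>0$ and $p\in[0,1]$. Draw $X_0^1,\dots,X_0^N$ independently from $\pi_0$. Stage $k$ has four steps.
\begin{enumerate}[label=(\arabic*),nosep]
\item \emph{Weighting.} Set $W_k^i=(d\pi_k/d\pi_{k-1})(X^i_{k-1})$.
\item \emph{Selection.} Independently for each $i$, keep particle $i$ with probability $pW_k^i/\max_jW_k^j$. Otherwise replace it by a draw from the weighted ensemble.
\item \emph{Tuning.} Let $S_k$ be the covariance of the empirical measure of the selected particles.
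\item \emph{Rejuvenation.} Move each selected particle independently by $L$ random-walk Metropolis steps with target $\pi_k$ and increments $\mathcal N(0,\ell^2S_k/d)$. Call the results $X_k^i$.
\end{enumerate}
The selection rule is that of \cite{delmoral}. The value $p=0$ gives multinomial resampling, while $p=1$ replaces few particles when the weights are nearly equal. In practice the weights are known up to constants, and the product of their averages is the estimate $\widehat Z$ of the ratio $Z$ of the final and initial normalizing constants. Thus
\[
\frac{\widehat Z}{Z}=\prod_{k=1}^T\frac1N\sum_{i=1}^NW_k^i .
\]

\subsection{Notation and assumptions}

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms. Put
\[
\tau=L/d,\qquad\rho=d^2/N,\qquad\delta=1/T,\qquad\omega=\log d,\qquad\eps=(d/N+1/d)^{1/12}.
\]
Let $\Gamma$ be a fixed constant.

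\medskip\noindent\textbf{(A1) (path)} For every $k$,
\[
\|\Sigma_{k-1}^{1/2}\Sigma_k^{-1}\Sigma_{k-1}^{1/2}-I\|\le\Gamma\delta,\qquad|\Sigma_{k-1}^{-1/2}(\theta_k-\theta_{k-1})|\le\Gamma\delta\sqrt d .
\]
\textbf{(A2) (budget)} $d\le T\le d^\Gamma$, \ $d\omega^{100}\le N\le d^\Gamma$, \ and $1/\Gamma\le\tau\le\omega^2$.

\medskip
For example, (A1) holds for equally spaced tempering from the prior $\mathcal N(0,I)$ with likelihood $\exp(-|Y-Hx|^2/2)$, if $\|H\|=O(1)$ and $|Y|=O(\sqrt d)$. The covariances along a path need not commute. By (A2), $\eps\omega^8\to0$; also $d^{-1/2}\le\eps^6$.

Constants in $O(\cdot)$ and $\lesssim$ depend only on $\Gamma$ and $\ell$, and $d$ is large. A quantity is \emph{negligible} if it is $o(d^{-D})$ for every $D$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\subsection{The law and the threshold}

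With $\xi$ a standard normal variable, define
\[
h=2\ell^2\,\PP(\xi>\ell/2),\qquad a=2\ell^2\,\EE(\xi-\ell/2)_+^2,\qquad a_*=\min\{a,h/2\}.
\]
Then $0<a<h$ by \eqref{eq:ha} below. Set
\begin{equation}\label{eq:kappa}
\kappa=\frac{a}{h-a}\cdot\frac{e^{-a\tau}-e^{-h\tau}}{1-e^{-a\tau}}\cdot\Bigl(1+\frac{1-p^2}{1-e^{-2h\tau}}\Bigr).
\end{equation}

\begin{theorem}[Bias law]\label{thm:main}
Assume (A1)--(A2) and let $\mathcal E=\eps\omega^6(1+\rho e^{-a_*\tau})$. With overwhelming probability,
\begin{align}
\log\frac{\widehat Z}{Z}&=\kappa\,\frac d{2N}\log\frac{\det\Sigma_0}{\det\Sigma_T}+O(\mathcal E),\label{eq:main}\\
\frac1N\sum_{i=1}^N|\Sigma_T^{-1/2}(X_T^i-\theta_T)|^2&=d-\kappa\,\frac{d^2}N+O(\mathcal E).\label{eq:energy}
\end{align}
\end{theorem}
\noindent\emph{Proof.} See Section S-E.

\begin{corollary}[Sharp threshold]\label{cor}
Assume in addition that $|\log(\det\Sigma_0/\det\Sigma_T)|\ge d/\Gamma$, and that either $\tau$ is bounded or $a\le h/2$. Then $\widehat Z/Z\to1$ in probability if and only if
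\[
\frac{d^2}{N}\,e^{-aL/d}\longrightarrow0 .
\]
\end{corollary}
\begin{proof}
By (A1) the log-determinant ratio is also $O(d)$, and $\kappa\asymp e^{-a\tau}$ for $\tau\ge1/\Gamma$. The leading term in \eqref{eq:main} thus has exact order $\rho e^{-a\tau}$, while $\mathcal E=o(1+\rho e^{-a\tau})$.
\end{proof}

At the customary scale $\ell=2.38$ we have $h\approx1.326$ and $a\approx0.554<h/2$. Multinomial resampling with $L=d$ gives $\kappa\approx1.08$. An ensemble with $N\ll d^2$ needs about $1.81\,d\log(d^2/N)$ steps per stage. The leading term depends neither on $T$ nor on the path between the endpoints. It also survives at $p=1$: resampling amplifies the bias through the last factor of \eqref{eq:kappa}, but is not its source.

\section{One cycle on quadratic statistics}\label{sec:cycle}

\subsection{Standard coordinates and regular measures}

The sampler commutes with invertible affine maps, so we use coordinates in which the current target is $\pi=\mathcal N(0,I)$. For symmetric $B$ put
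\[
q_{B,b}(x)=x^\top Bx-\tr B+b\cdot x,\qquad y=q_{I,0}=|x|^2-d .
\]
These functions form a subspace $\cQ$ of $L^2(\pi)$, on which we use two norms:
\[
\|q\|^2=\pi(q^2)=2\|B\|_F^2+|b|^2,\qquad[q]=\|B\|+|b|/\sqrt d .
\]
Note that $\|q\|\le\sqrt{2d}\,[q]$. Let $\cL$ be the self-adjoint operator on $\cQ$ with eigenvalue $a$ on $y$, eigenvalue $h$ on the traceless quadratic forms, and eigenvalue $h/2$ on the linear functions.

In coordinates where $\pi_{k-1}=\pi$, we have $\pi_k=\mathcal N(v_k,(I+D_k)^{-1})$ with $\|D_k\|\lesssim\delta$ and $|v_k|\lesssim\delta\sqrt d$. The weight is $e^{g_k}/\pi(e^{g_k})$ and the change to the next coordinates is $\phi_k$, where
\[
g_k=q_{-D_k/2,\,(I+D_k)v_k},\qquad\phi_k(x)=(I+D_k)^{1/2}(x-v_k).
\]
Let $\Psi_k\mu$ be the image of $e^{g_k}\mu/\mu(e^{g_k})$ under $\phi_k$, so that $\Psi_k\pi=\pi$. Write $\eta_k$ for the empirical measure after stage $k$, $\mu_{k,0}$ for the one after selection, and $P_k$ for the Metropolis kernel. With $\mu_{k,n}=\mu_{k,0}P_k^n$, one cycle is
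\begin{equation}\label{eq:cycle}
\eta_{k-1}\ \longrightarrow\ \Psi_k\eta_{k-1}\ \dashrightarrow\ \mu_{k,0}\ \longrightarrow\ \cdots\ \longrightarrow\ \mu_{k,L}\ \dashrightarrow\ \eta_k .
\end{equation}
At a dashed arrow, the measure on the right is the empirical measure of $N$ conditionally independent points whose average law is the measure on the left. For selection this holds because the keeping probabilities are proportional to the weights.

Let $\cF$ consist of $y$ and the nonzero traceless and linear components of all the $g_k$, each scaled to $[q]=1$. This is a deterministic family of at most $2T+1$ eigenfunctions of $\cL$. Each $g_k$ is a combination of at most three of them, with coefficients $O(\delta)$. Put
\[
\cG=\{x:\ |q(x)|\le\eps d\ \text{ for all }q\in\cF\}.
\]
On $\cG$ we have $|x|^2=d+O(\eps d)$ and $|g_k|\lesssim\eps$. For a probability measure $\mu$, write $\bar\mu=\mu-\pi$ and
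\begin{gather*}
A(\mu)=\mu(xx^\top)-I,\qquad m(\mu)=\mu(x),\qquad\lambda(\mu)=1+\sup_{\|q\|\le1}|\bar\mu(q^2)|,\\
U(\mu)=\sup_{|w|=1}\mu\bigl(\psi(w\cdot x)\bigr),\qquad\psi(r)=(|r|-1/\eps)_+^2 .
\end{gather*}
Thus $\mu(q_{B,b})=\tr(BA)+b\cdot m$ and $\mu(q^2)\le\lambda\|q\|^2$. Call $\mu$ \emph{regular} if
\[
\mu\bigl((1+|x|)^8\mathbf 1_{\cG^c}\bigr)\le e^{-\omega^{3/2}},\qquad\|A\|+|m|\le\eps^2,\qquad U\le\eps^{3/2},\qquad\lambda\le\eps^{10}d .
\]
The measure $\pi$ is regular. By the first condition, $\cG^c$ contributes negligibly to the integrals below, and $L^r(\mu)$ norms are taken over $\cG$ in Lemmas 1--4 and their proofs. In these lemmas $\mu$ is regular and $A,m,\lambda,U$ refer to $\mu$.

\subsection{A Metropolis step}

Fix $S=I+E$ with $\|E\|\le\eps^2$. Let $P$ be the Metropolis kernel for $\pi$ with increments $\zeta\sim\mathcal N(0,\ell^2S/d)$, and let $\cA=d(P-I)$. For $q=q_{B,b}$ set
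\[
q^S=q_{(BS+SB)/2,\,Sb/2},\qquad u=q_{S,0}/d .
\]
Then $|u|\le2\eps$ on $\cG$ and $\|u\|_{L^2(\mu)}\lesssim\sqrt{\lambda/d}$.

\begin{lemma}[One-step expansion]\label{lem:step}
There are smooth functions $H$ and $F_B$ on $[-2\eps,2\eps]$, with $F_B$ linear in $B$, such that on $\cG$
\[
\cA q=F_B(u)-H(u)\,q^S+e_q,\qquad|e_q|\lesssim[q],\qquad\|e_q\|_{L^2(\mu)}\lesssim\eps\|q\|/\sqrt d .
\]
The derivatives of $H$ and $F_B$ up to order three are $O(1)$ and $O(\|B\|_1)$ respectively, and
\[
H(0)=h+O(\eps^2),\qquad F_B(0)=O(\|B\|_1/d),\qquad F_B'(0)=(h-a)\tr B+O(\eps^2\|B\|_1).
\]
\end{lemma}
\noindent\emph{Proof.} See Section S-A.

\medskip
Separate the linear part from the remainder by setting
\[
\cL_Sq=H(0)q^S-F_B'(0)u\in\cQ,\qquad\cR q=\cA q+\cL_Sq .
\]
For $q=y$ the remainder contains terms of order one, as large as the bias at the threshold. We never compute them. They are removed by applying the same expansion to $\pi$, for which $\pi\cA=0$ exactly.

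\begin{lemma}[Moment dynamics]\label{lem:dyn}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $\|(\cL_S-\cL)q\|\lesssim\eps^2\|q\|$, \ $\|\cR q\|_{L^2(\mu)}\lesssim\eps\sqrt\lambda\,\|q\|$, \ $\|\cR q\|_{L^1(\mu)}\lesssim\lambda\|q\|/\sqrt d$.
\item On $\cG$, $|\cA q+\cL q|\lesssim\eps d\,[q]$. For $q\in\cF$ the bound improves to $O(\eps^2d)$.
\item $\mu(\cA(qq'))=-\bar\mu(q\,\cL q'+q'\cL q)+O(\eps\lambda\|q\|\|q'\|)$.
\item For $q\in\cF$, $|\mu(\cR q)|\lesssim(|\bar\mu(y^2)|+|\bar\mu(yq)|)/d+\eps\lambda$.
\item For a constant $C$,
\begin{align*}
\|A(\mu P)\|&\le(1-a/d)\|A\|+C\eps^{5/2}/d,\\
|m(\mu P)|&\le\bigl(1-(h/2-C\eps^2)/d\bigr)|m|+C\sqrt{\lambda/d}\,/d,\\
U(\mu P)&\le\bigl(1-h/(2d)\bigr)U+C\eps^2/d .
\end{align*}
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Section S-B.

\subsection{Weighting, sampling and stability}

Put
\[
\lambda_*=\omega^2(1+\rho)=\omega^2\eps^{12}d,\qquad\Lambda(s)=1+\lambda_*e^{-a_*s}.
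\]

\begin{lemma}[Weighting]\label{lem:weight}
Suppose that $\mu$ is supported in $\cG$, and drop the index $k$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\|A(\Psi\mu)-A\|\lesssim\eps^{5/2}$, \ $|m(\Psi\mu)-m|\lesssim\sqrt{\lambda/d}$, \ $U(\Psi\mu)\le U+O(\eps^2)$.
\item $|(\Psi\mu-\mu)(qq')|\lesssim\eps\lambda\|q\|\|q'\|$ and $|(\Psi\mu-\mu)(q)|\lesssim\lambda\|q\|/\sqrt d$.
\item For $q\in\cF$, $|(\Psi\mu-\mu)(q)|\lesssim\eps|\mu(q)|+|\bar\mu(gq)|+\eps\lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Sampling]\label{lem:sample}
Let $X_1,\dots,X_N$ be independent, with average law $\mu$ and empirical measure $\eta$. The following hold w.o.p.
\begin{enumerate}[label=(\roman*),nosep]
\item $\|A(\eta)-A\|+|m(\eta)-m|\lesssim\omega\sqrt{d/N}$ and $U(\eta)\le U+O(\eps^2)$. Moreover
\[
\sup_{\|q\|\le1}|(\eta-\mu)(q)|\lesssim\omega\sqrt\rho,\qquad|\lambda(\eta)-\lambda|\lesssim\omega\sqrt{\rho\lambda}+\omega^2\rho .
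\]
\item For $q,q'\in\cF$, $|(\eta-\mu)(q)|+|(\eta-\mu)(qq')|/d\lesssim\eps\lambda$.
\item Suppose that $\|\EE X_iX_i^\top-r\,x_ix_i^\top\|_F\lesssim\eps d$ for some $r\in[0,1]$ and fixed points with $|x_i|^2=d+O(\eps d)$ and $\|N^{-1}\sum_ix_ix_i^\top-I\|\lesssim\eps$. Then for each fixed symmetric $B$ with $\|B\|\le1$,
\[
\tr(BA(\eta)^2)=\tr(BA^2)+(1-r^2)\rho\,\frac{\tr B}{d}+O(\eps\lambda_*).
\]
\end{enumerate}
\end{lemma}
\noindent\emph{Proof of Lemmas~\ref{lem:weight} and~\ref{lem:sample}.} See Section S-C.

\begin{proposition}[Stability over all cycles]\label{prop}
Under (A1)--(A2), w.o.p.\ every measure in \eqref{eq:cycle}, for every $k$, is regular and satisfies $\lambda\lesssim\lambda_*$ and $|m|\lesssim\sqrt{\lambda_*/d}$. Moreover $\|S_k-I\|\le\eps^2$ and $\lambda(\mu_{k,n})\lesssim\Lambda(n/d)$.
\end{proposition}
\noindent\emph{Proof.} See Section S-D.

\section{When the target is preserved}\label{sec:target}

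\subsection{Independent tuning}

Noise in the proposal covariance does not explain Theorem~\ref{thm:main}.

\begin{theorem}[The same matrices on fresh particles]\label{thm:pilot}
Assume (A1)--(A2). Run the self-tuned sampler and store $S_1,\dots,S_T$. Then run a second sampler with fresh randomness and $N'\le N$ particles, using the stored matrices in place of step (3). Its estimate satisfies $\EE\widehat Z'=Z$ and $\widehat Z'/Z=1+O_p(N'^{-1/2})$ as $d\to\infty$.
\end{theorem}
\noindent\emph{Proof.} See Section S-F.

\subsection{Repaired spectra in the proportional regime}

We now take the setting of \cite{source}, with $d/N\to c>0$. Let $x_1,\dots,x_N$ be independent with law $\pi_\Sigma=\mathcal N(0,\Sigma)$, where the spectrum of $\Sigma$ lies in $[1/\Gamma,\Gamma]$. Resample with counts $n_i$, $\sum_in_i=N$, that are independent of the particles. Each resampled particle then has law exactly $\pi_\Sigma$. Assume that $J=\{i:n_i>0\}$ has at least $d+2$ elements with probability tending to one.

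Let $u_1,\dots,u_d$ be the eigenvectors of the resampled covariance $S$, in increasing order of eigenvalue. Consider a preconditioner $M=\sum_j\sigma_ju_ju_j^\top$, where the $\sigma_j\in[1/\Gamma,\Gamma]$ may depend on the data.

\begin{theorem}[Eigenvalue repair does not preserve the target]\label{thm:lift}
Suppose that there are deterministic $\bar\sigma_1\le\dots\le\bar\sigma_d$ in $[1/\Gamma,\Gamma]$ with
\[
\EE\,\frac1d\sum_j|\sigma_j-\bar\sigma_j|\to0,\qquad\frac1{d^2}\sum_{j<l}(\bar\sigma_l-\bar\sigma_j)\ge\frac1\Gamma .
\]
Choose a resampled particle uniformly, and move it by $\lfloor\tau d\rfloor$ Metropolis steps with target $\pi_\Sigma$ and increments $\mathcal N(0,\ell^2M/d)$. Let $\nu_{d,\tau}$ be its law. There are $\tau_0,c_0>0$, depending only on $\Gamma,c,\ell$, such that for every fixed $\tau\in(0,\tau_0]$,
\[
\liminf_{d\to\infty}\,d_{\rm TV}(\nu_{d,\tau},\pi_\Sigma)\ge c_0 .
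\]
\end{theorem}
\noindent\emph{Proof.} See Section S-G.

\medskip
The lifted preconditioner of \cite{source} has this form: its $\sigma_j$ are quantiles of an estimated population spectrum, plus a constant. The hypotheses hold whenever that estimate is consistent and the limiting spectrum is not a point mass. They then hold even for the true eigenvalues of $\Sigma$. The invariance identity in \cite{source} is correct for a fixed matrix, and its mixing bound for long moves is not contradicted. What fails is the conclusion that the move introduces no bias into the particles from which the matrix was built.

\section{Limitations and conclusion}

\subsection{Scope of the results}
\begin{enumerate}[leftmargin=*]
\item \textbf{Gaussian targets.} The necessary condition of Corollary~\ref{cor} binds any guarantee for a class that contains these Gaussian paths. We do not prove a bias formula or a sufficient condition for other targets.
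\item \textbf{Schedule.} The path is deterministic and has at least $d$ stages, as in \cite{bcj}. Coarser schedules, including those with order $\sqrt d$ stages chosen by an effective-sample-size rule, are not covered.
\item \textbf{Asymptotic range.} The exponents $100$ and $1/12$ are not optimized, and we report no simulations. For $d/N\to c$ we prove that invariance fails but do not compute the error of $\widehat Z$.
\end{enumerate}

Within this scope the cost of self-tuning is known to leading order. A sampler with order $d$ moves per stage needs $N\gg d^2$. A smaller ensemble must lengthen its moves by a factor of order $\log(d^2/N)$, or else obtain its proposal covariance in another way, for example from an independent run.

\clearpage
\part*{Supplementary material: detailed proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{SM.\arabic{equation}}

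\section*{S-A. Proof of Lemma~\ref{lem:step} (one-step expansion)}

\emph{Step 1 (an exact formula).} Let $\Delta=2x\cdot\zeta+|\zeta|^2$. If $t$ is a standard Cauchy variable and $z=(1+it)/4$, the acceptance probability is
\[
\alpha(\Delta)=\min\{1,e^{-\Delta/2}\}=e^{-\Delta/4}e^{-|\Delta|/4}=\EE_te^{-z\Delta}.
\]
Put $V=\ell^2S(I+2z\ell^2S/d)^{-1}$. After completing the square, the weight $e^{-z\Delta}$ gives $\zeta$ the complex mean $-2zVx/d$ and covariance $V/d$. Hence $\cA q(x)=\EE_t[M_z(x)\Pi_z(x)]$, where
\begin{align*}
M_z(x)&=\det(I+2z\ell^2S/d)^{-1/2}\exp(2z^2x^\top Vx/d),\\
\Pi_z(x)&=-4z\,x^\top BVx-2z\,b^\top Vx+\frac{4z^2}{d}x^\top VBVx+\tr(BV).
\end{align*}

\emph{Step 2 (the range $|t|\le\omega$).} Let $M_z^0$ be $M_z(x)$ with $x^\top Vx$ replaced by $\tr V$, and let $w_0=\ell^2\tr S/d=\ell^2+O(\eps^2)$. Since $2z^2-z=-(1+t^2)/8$,
\begin{equation}\label{eq:M0}
M_z^0=e^{-w_0(1+t^2)/8}\bigl(1+O(|z|^3/d)\bigr).
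\end{equation}
The matrix $V-\ell^2S$ equals $z/d$ times the sum of a bounded scalar matrix and a matrix of norm $O(\eps^2)$. On $\cG$, therefore, $(x^\top Vx-\tr V)/d=\ell^2u+O(|z|\eps/d)$, and
\begin{equation}\label{eq:M}
M_z(x)=M_z^0e^{2z^2\ell^2u}\bigl(1+O(|z|^3\eps/d)\bigr),\qquad|M_z^0e^{2z^2\ell^2u}|\lesssim e^{-\ell^2t^2/16}.
\end{equation}
Separating the $\pi$-mean $c_z$ of $\Pi_z$ gives
\[
\Pi_z=c_z-4z\ell^2q^S+\tilde q_z/d,\qquad c_z=\ell^2(1-4z)\tr(BS)+O(|z|^2\|B\|_1/d).
\]
Here $\tilde q_z$ lies in the complexification of $\cQ$, with $\|\tilde q_z\|\lesssim|z|^2\|q\|$ and $[\tilde q_z]\lesssim|z|^2[q]$.

\emph{Step 3 (the range $|t|>\omega$).} If $\nu>0$ is an eigenvalue of $\ell^2S/d$, the matching eigenvalue of $2z^2V/d$ is $z-\frac1{2\nu}+\frac1{2\nu(1+2z\nu)}$. Its real part decreases in $|t|$, and so does $|1+2z\nu|^{-1/2}$. Thus $|M_z(x)|$ is at most its value at $|t|=\omega$, which is negligible by \eqref{eq:M}. Since $\|2zV/d\|\le1$, we have $|\Pi_z|\lesssim d^2[q]$ on $\cG$ for all $t$. This range contributes a negligible multiple of $[q]$.

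\emph{Step 4 (the coefficients).} Define the real functions
\[
F_B(u)=\EE_t\bigl[c_zM_z^0e^{2z^2\ell^2u};|t|\le\omega\bigr],\qquad H(u)=\EE_t\bigl[4z\ell^2M_z^0e^{2z^2\ell^2u};|t|\le\omega\bigr].
\]
The derivative bounds follow from \eqref{eq:M}. Up to the negligible term of Step 3,
\[
|e_q|\lesssim\frac\eps d\bigl(\|B\|_1+|q^S|\bigr)+\frac1d\,\EE_t\bigl[e^{-\ell^2t^2/16}|\tilde q_z|;|t|\le\omega\bigr].
\]
This is $O([q])$ on $\cG$. Its $L^2(\mu)$ norm is $O((\eps/\sqrt d+\sqrt\lambda/d)\|q\|)$, and $\sqrt{\lambda/d}\le\eps$.

The even parts in $t$ of $4z$, $1-4z$ and $2z^2(1-4z)$ are $1$, $0$ and $t^2/4$. By \eqref{eq:M0}, the three values at zero follow from
\begin{equation}\label{eq:ha}
\ell^2\,\EE_te^{-\ell^2(1+t^2)/8}=h,\qquad\frac{\ell^4}4\,\EE_t\bigl[t^2e^{-\ell^2(1+t^2)/8}\bigr]=h-a .
\end{equation}
To check these, let $\varphi,\Phi$ be the normal density and distribution function. A Gaussian integral gives $\EE_t[(1+t^2)e^{-\ell^2(1+t^2)/8}]=4\varphi(\ell/2)/\ell$. Integrating in $\ell^2$ gives $\EE_te^{-\ell^2(1+t^2)/8}=2\Phi(-\ell/2)$. Finally use $\EE(\xi-r)_+^2=(1+r^2)\Phi(-r)-r\varphi(r)$. \qed

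\section*{S-B. Proof of Lemma~\ref{lem:dyn} (moment dynamics)}

\emph{Parts (i) and (ii).} We have $\cL q=hq^I-(h-a)(\tr B/d)y$. By Lemma~\ref{lem:step} and $\|B\|_1\le\sqrt d\|B\|_F\le d\|B\|$, the operator $\cL_S-\cL$ has norm $O(\eps^2)$ for both $\|\cdot\|$ and $[\cdot]$. Taylor's formula gives, on $\cG$,
\begin{equation}\label{eq:R}
|\cR q|\lesssim\|B\|_1(1/d+u^2)+|u\,q^S|+|e_q| .
\end{equation}
Part (i) follows from $|u|\le2\eps$, $\|u\|_{L^2(\mu)}\lesssim\sqrt{\lambda/d}$ and $\|q^S\|_{L^2(\mu)}\lesssim\sqrt\lambda\|q\|$. For (ii), use $|q^S|\lesssim d[q]$ on $\cG$, and $|q^S|\lesssim\eps d$ there when $q\in\cF$.

\emph{Part (iii).} By polarization we may take $q'=q$ and $\|q\|=1$. Then $\cA(q^2)=2q\cA q+\mathcal C$, where $\mathcal C(x)=d\,\EE[\alpha(\Delta)(q(x+\zeta)-q(x))^2]$. By (i), $\mu(q\cA q)=-\mu(q\cL q)+O(\eps\lambda)$.

Write $\zeta=\ell S^{1/2}\xi/\sqrt d$ with $\xi\sim\pi$, and let $\hat x=x/|x|$. For $x\in\cG$, with errors measured in $L^4$ over $\xi$,
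\begin{align*}
\Delta&=2\ell\,\hat x\cdot\xi+\ell^2+O(\eps),\\
\sqrt d\,\bigl(q(x+\zeta)-q(x)\bigr)&=\ell\,\nabla q\cdot\xi+\ell^2\tr B/\sqrt d+O\bigl(\eps(1+|\nabla q|)\bigr).
\end{align*}
The function $\alpha$ is bounded and Lipschitz. Split $\xi$ along $\hat x$ and its orthogonal complement. Up to $O(\eps(1+|\nabla q|^2))$, $\mathcal C(x)$ is then a multiple of $|\nabla q|^2$ plus a quadratic form in $(\hat x\cdot\nabla q,\ \tr B/\sqrt d)$, with coefficients depending only on $\ell$. Now
\[
\mu(|\nabla q|^2)=\pi(|\nabla q|^2)+O(\eps^2),\qquad\hat x\cdot\nabla q=\frac{2\tr B+q_{2B,b}}{|x|}=\frac{2\tr B}{\sqrt d}+O(\eps)\quad\text{in }L^2(\mu).
\]
The same holds under $\pi$, so $\mu(\mathcal C)=\pi(\mathcal C)+O(\eps)$. Subtracting the identity $\pi(\cA(q^2))=0$ proves (iii).

\emph{Part (iv).} One more order of Taylor's formula gives, for $q\in\cF$,
\[
\cR q=F_B(0)+\tfrac12F_B''(0)u^2-H'(0)u\,q^S+O(d|u|^3+u^2|q^S|)+e_q .
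\]
The last two terms are $O(\eps\lambda)$ in $L^1(\mu)$. So is the error made by replacing $u$ with $y/d$ and $q^S$ with $q^I$, because $\|q_{E,0}\|+\|q^S-q^I\|\lesssim\eps^2\sqrt d$. Since $q^I$ is $q$ or $q/2$,
\[
\mu(\cR q)=F_B(0)+c_1\mu(y^2)/d+c_2\mu(yq)/d+O(\eps\lambda),
\]
where $c_1,c_2=O(1)$ do not depend on $\mu$. Subtract this formula for $\pi$, whose left side is zero.

\emph{Part (v).} We first record the purpose of $U$. Suppose $|f|\lesssim\eps$ on $\cG$ and $\|f\|_{L^2(\mu)}\lesssim\sqrt{\lambda/d}$. Since $r^2\le2\eps^{-2}+2\psi(r)$, for $|w|\le2$ we have
\begin{equation}\label{eq:ui}
\bigl\|f\,(1+(w\cdot x)^2)\bigr\|_{L^1(\mu)}\lesssim\eps^{-2}\sqrt{\lambda/d}+\eps U\lesssim\eps^{5/2}.
\end{equation}
Let $|w|=1$ and take $q=(w\cdot x)^2-1$, so that $\|B\|_1=1$. By \eqref{eq:R} and \eqref{eq:ui} with $f=u$, $|\mu(\cR q)|\lesssim\eps^{5/2}$. Hence
\[
w^\top A(\mu P)w=\Bigl(1-\frac hd\Bigr)w^\top Aw+\frac{h-a}d\cdot\frac{\tr A}d+O(\eps^{5/2}/d),
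\]
and the first inequality follows because $h>a$.

Next take $q=w\cdot x$. Linear functions have $L^2(\mu)$ norm $O(\|q\|)$, so \eqref{eq:R} gives $\|\cR q\|_{L^1(\mu)}\lesssim\sqrt{\lambda/d}$. This proves the second inequality. In the same way $\cA q=-hq/2+O(\eps)$ in $L^2(\mu)$. The increment $j$ of $q$ in one step satisfies $|j|\le|w\cdot\zeta|$, and
\[
\psi(q+j)\le\psi(q)+\psi'(q)j+j^2\mathbf 1\{|q|+|j|>1/\eps\}.
\]
The last term is at most $\eps^2j^2(|q|+|j|)^2$, whose mean is $O(\eps^2/d)$. Using $r\psi'(r)\ge2\psi(r)$ and $|\psi'|=2\sqrt\psi$, we get
\[
\mu(\cA\psi(q))\le-h\,\mu(\psi(q))+O\bigl(\eps\sqrt{\mu(\psi(q))}+\eps^2\bigr)\le-\tfrac h2\mu(\psi(q))+O(\eps^2).
\]
This is the third inequality. \qed

\section*{S-C. Proofs of Lemmas~\ref{lem:weight} and~\ref{lem:sample}}

\subsection*{Lemma~\ref{lem:weight} (weighting)}

Let $G=e^g/\mu(e^g)$. On $\cG$ we have $|G-1|\lesssim\eps$ and $|\phi(x)-x|\lesssim d^{-1/2}$. Also
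\[
\|G-1\|_{L^2(\mu)}\lesssim\|g\|_{L^2(\mu)}\lesssim\delta\sqrt{d\lambda}\le\sqrt{\lambda/d}.
\]
The three bounds in (i) follow, in order, from \eqref{eq:ui} with $f=G-1$, from Cauchy--Schwarz, and from $U(\Psi\mu)\le(1+O(\eps))(\sqrt U+O(d^{-1/2}))^2$.

Write $\phi(x)=Rx+v$, where $\|R-I\|\lesssim1/d$ and $|v|\lesssim d^{-1/2}$. Then $q\circ\phi=q+q_1+c_q$, with
\[
q_1=q_{RBR-B,\ (R-I)b+2RBv},\qquad c_q=\tr(RBR-B)+v^\top Bv+b\cdot v .
\]
Thus $\|q_1\|+|c_q|\lesssim\|q\|/\sqrt d$, and (ii) follows from the two bounds on $G-1$.

For $q\in\cF$ we have $\|q_1\|\lesssim d^{-1/2}$ and $\mu(|gq|)\lesssim\lambda$. Expanding $e^g=1+g+O(\eps|g|)$ gives
\[
\Psi\mu(q)=\mu(q)+\mu(gq)+c_q+O(\eps|\mu(q)|+\eps\lambda).
\]
This also holds for $\pi$, since $\pi(e^{2g})\lesssim1$ makes the contribution of $\cG^c$ negligible. There it reads $0=\pi(gq)+c_q+O(\eps)$. Subtracting proves (iii). \qed

\subsection*{Lemma~\ref{lem:sample} (sampling)}

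Each $X_i$ lies in $\cG$ w.o.p., because $N$ is polynomial in $d$. We condition each $X_i$ on this event, which keeps independence and changes the relevant moments negligibly. We use the matrix Bernstein inequality \cite{tropp}: for independent centred symmetric $n\times n$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\EE Y_i^2\|\le v$,
\[
\PP\Bigl(\Bigl\|\sum_iY_i\Bigr\|\ge r\Bigr)\le2n\exp\Bigl(-\frac{r^2/2}{v+Rr/3}\Bigr).
\]
For $n$ polynomial in $d$, the sum is thus $O(\omega\sqrt v+\omega^2R)$ w.o.p. The other inequalities used here are in \cite{blm}.

\emph{Part (i).} For $A$, take $Y_i=X_iX_i^\top-\EE X_iX_i^\top$, with $R\lesssim d$ and $v\lesssim Nd$. For $\lambda$, let $\mathsf k_x\in\cQ$ represent evaluation at $x$. On $\cG$, $\|\mathsf k_x\|^2=\frac12\|xx^\top-I\|_F^2+|x|^2\lesssim d^2$. Apply the inequality to the centred operators $\mathsf k_{X_i}\otimes\mathsf k_{X_i}$, with $R\lesssim d^2$ and $v\lesssim Nd^2\lambda$.

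The bounds for $m$ and for $\sup_q|(\eta-\mu)(q)|$ concern centred averages of independent vectors of norms $O(\sqrt d)$ and $O(d)$. They follow from the second moment and the bounded differences inequality.

For $U$, the function $\chi(r)=r^2-\psi(r)$ vanishes at zero and is $(2/\eps)$-Lipschitz. Symmetrization, contraction and bounded differences give
\[
\sup_{|w|=1}|(\eta-\mu)(\chi(w\cdot x))|\lesssim\omega\eps^{-1}\sqrt{d/N}\lesssim\eps^2\quad\text{w.o.p.}
\]
The term $r^2$ is covered by the bound for $A$.

\emph{Part (ii).} On $\cG$, the functions $q$ and $qq'/d$ are bounded by $d$ and have second moments $O(d\lambda)$. Bernstein's inequality bounds the deviations by $O(\omega\sqrt{d\lambda/N}+\omega^2d/N)=O(\eps\lambda)$.

\emph{Part (iii).} Put $\Xi_i=N^{-1}\sum_{j\le i}Y_j$, so that $A(\eta)=A+\Xi_N$. Then
\[
\tr(BA(\eta)^2)-\tr(BA^2)=2\tr(BA\Xi_N)+\frac2N\sum_i\tr(BY_i\Xi_{i-1})+\frac1{N^2}\sum_i\tr(BY_i^2).
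\]
Since $\|Y_i\|_1\lesssim d$, Hoeffding's inequality bounds the first term by $O(\omega\eps^2\sqrt\rho)$. We have $\max_i\|\Xi_i\|\lesssim\omega\sqrt{d/N}$ w.o.p. Stopping when this fails and applying Azuma's inequality bounds the second term by $O(\omega^2\rho/\sqrt d)$. By Hoeffding's inequality, the third is within $O(\omega\rho/\sqrt N)$ of its mean. All three errors are $O(\eps\lambda_*)$. The mean is
\[
\frac1{N^2}\sum_i\Bigl\{\EE\bigl[|X_i|^2X_i^\top BX_i\bigr]-\tr\bigl(B(\EE X_iX_i^\top)^2\bigr)\Bigr\}=\frac{d\tr B-r^2d\tr B+O(\eps d^2)}N,
\]
as required. \qed

\section*{S-D. Proof of Proposition~\ref{prop} (stability)}

We argue by induction along \eqref{eq:cycle}, starting with the sample $\eta_0$ from $\pi$. Assuming that all earlier measures are regular, we prove stronger bounds for the next one. There are polynomially many steps, so the exceptional probabilities have a negligible sum. Regularity of $\mu_{k,0}$ gives $\|S_k-I\|\le\|A\|+|m|^2\le\eps^2$, so Lemma~\ref{lem:dyn} applies during the next move.

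\emph{Step 1 (confinement).} Initially, w.o.p., $|q|\le\eps d/3$ at every particle for all $q\in\cF$. Suppose this holds for $\eta_{k-1}$. The map $\phi_k$ changes these values by $O(1)$, and selection only copies particles.

Consider one Metropolis chain $(X_n)$ and $q\in\cF$ with eigenvalue $\gamma$. Until the chain leaves $\cG$, the increments of $q(X_n)$ have conditional mean $-\gamma q(X_n)/d+O(\eps^2)$, by Lemma~\ref{lem:dyn}(ii). They are bounded by $|\nabla q\cdot\zeta|+|\zeta|^2$, which has subexponential norm $O(1)$. The martingale Bernstein inequality gives, up to and including the exit time,
\[
|q(X_n)-(1-\gamma/d)^nq(X_0)|\lesssim\eps^2d+\omega\sqrt L\lesssim\eps^2d,
\]
except with probability $d^{O(1)}e^{-c\omega^2}$ for some $c>0$. Outside that event the chain stays in $\cG$. Since $\tau\ge1/\Gamma$, it ends with $|q(X_L)|\le\eps d/3$. All moments of $|X_n|\le|X_0|+\sum_j|\zeta_j|$ are polynomially bounded, so the first condition of regularity holds throughout the cycle.

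\emph{Step 2 (second moments).} Let $\mathsf V_n$ be the operator on $\cQ$ representing the form $\bar\mu_{k,n}(qq')$. Lemma~\ref{lem:dyn}(iii) gives
\[
\mathsf V_{n+1}=(I-\cL/d)\mathsf V_n(I-\cL/d)+O\bigl(\eps(1+\|\mathsf V_n\|)/d\bigr).
\]
Hence $\|\mathsf V_n\|\le e^{-a_*n/d}\|\mathsf V_0\|+O(\eps)$. Weighting increases $\lambda$ by $O(\eps\lambda)$. Sampling increases it by at most $c'\lambda+C_{c'}\lambda_*$, for any fixed $c'>0$. For small $c'$ the contraction $e^{-a_*/\Gamma}$ dominates these relative increases. Thus $\lambda\lesssim\lambda_*$ throughout, and $\lambda(\mu_{k,n})\lesssim\Lambda(n/d)$.

\emph{Step 3 (closing the induction).} By Lemma~\ref{lem:dyn}(v), a full move contracts each of $\|A\|$, $|m|$ and $U$ by a fixed factor below one, up to an additive error. Adding the errors from Lemmas~\ref{lem:weight}(i) and~\ref{lem:sample}(i) and summing geometric series gives
\[
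\|A\|\lesssim\eps^{5/2},\qquad|m|\lesssim\sqrt{\lambda_*/d}=\omega\eps^6,\qquad U\lesssim\eps^2,\qquad\lambda\lesssim\omega^2\eps^{12}d .
\]
The constants do not depend on the step. For large $d$ these bounds imply regularity. \qed

\section*{S-E. Proof of Theorem~\ref{thm:main} (bias law)}

Work on the event of Proposition~\ref{prop}, intersected with the events of Lemma~\ref{lem:sample} at all sampling steps. In part (iii) of that lemma, $B$ ranges over the matrices of the members of $\cF$. Within cycle $k$ write $\mu_n=\mu_{k,n}$, $A_n=A(\mu_n)$, $m_n=m(\mu_n)$ and $s=n/d$. Self-tuning enters through the identity
\begin{equation}\label{eq:self}
E=A_0-m_0m_0^\top .
\end{equation}

We repeatedly use one comparison. Let $\mathcal M$ be a self-adjoint operator on a Euclidean space, with $a_*\le\mathcal M\lesssim1$, and let $\varsigma\ge0$. If
\[
d(z_{n+1}-z_n)=-\mathcal Mz_n+O\bigl(\eps|z_n|+\varsigma\Lambda(s)\bigr)\qquad(n<L),
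\]
then
\begin{equation}\label{eq:comp}
z_n=e^{-s\mathcal M}z_0+O\bigl(\eps\omega^2e^{-a_*s}|z_0|+\varsigma\omega^2\Lambda(s)\bigr).
\end{equation}
This follows from variation of constants and Gronwall's inequality, because $s\le\omega^2$, $\eps\omega^2\to0$ and $\int_0^se^{-a_*(s-r)}\Lambda(r)\,dr\lesssim\omega^2\Lambda(s)$. A full move contracts by a fixed factor. So if the initial value is $O(j)$ and the jumps between consecutive moves are $O(j+\eps|z|)$, then $|z_0|\lesssim j+\varsigma\omega^2\lambda_*$ in every cycle.

\emph{Step 1 (second moments of $\cF$).} For $q,q'\in\cF$ take $z_n=\bar\mu_n(qq')/d$. Lemma~\ref{lem:dyn}(iii) gives the recursion with $\varsigma=\eps$. The jumps are $O(\eps\lambda_*)$ by Lemmas~\ref{lem:weight}(ii) and~\ref{lem:sample}(ii). Hence
\begin{equation}\label{eq:second}
|\bar\mu_n(qq')|\lesssim d\eps\omega^2\Lambda(s),\qquad|\bar\eta_k(qq')|\lesssim d\eps\omega^2\Lambda(\tau).
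\end{equation}
For the second bound we used $\lambda(\mu_L)\lesssim\Lambda(\tau)$ in Lemma~\ref{lem:sample}(ii); it also holds for $k=0$. Lemmas~\ref{lem:dyn}(iv), \ref{lem:weight}(iii) and~\ref{lem:sample}(ii) now give, for $q=q_{B,b}\in\cF$,
\begin{align}
d(\mu_{n+1}-\mu_n)(q)={}&-H(0)\bigl\{\mu_n(q^I)+\tr(BEA_n)+\tfrac12b^\top Em_n\bigr\}\notag\\
&+\frac{F_B'(0)}d\bigl\{\mu_n(y)+\tr(EA_n)\bigr\}+O(\eps\omega^2\Lambda(s)),\label{eq:first}\\
\mu_{k,0}(q)={}&(1+O(\eps))\,\eta_{k-1}(q)+O(\eps\omega^2\lambda_*),\label{eq:jump1}\\
\eta_k(q)={}&\mu_{k,L}(q)+O(\eps\Lambda(\tau)).\label{eq:jump2}
\end{align}

\emph{Step 2 (decay of the covariance error).} Let $z_n\in\cQ$ represent the restriction of $\mu_n$ to $\cQ$, so that $\|z_n\|^2=\frac12\|A_n\|_F^2+|m_n|^2$. By Lemma~\ref{lem:dyn}(i), the comparison applies with $\mathcal M=\cL$ and $\varsigma=d^{-1/2}$. The jumps are $O(\lambda_*/\sqrt d+\omega\sqrt\rho)$. Since $\omega^2\sqrt{\lambda_*/d}\le\eps$, we obtain
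\begin{equation}\label{eq:frob}
\|z_0\|\lesssim\sqrt{\lambda_*},\qquad\sqrt{\lambda_*}\,\|z_n-e^{-s\cL}z_0\|\lesssim\eps\omega^2\Lambda(s).
\end{equation}
By \eqref{eq:self}, $\|E\|_F\lesssim\sqrt{\lambda_*}$ and $\|E-A_0\|_F\le\eps$. In particular $|\tr(EA_n)|\lesssim\Lambda(s)$.

Apply \eqref{eq:comp} with $\varsigma=1$ to \eqref{eq:first} for $q=y$, using the jumps \eqref{eq:jump1}--\eqref{eq:jump2}. Also iterate the bound for $m$ in Lemma~\ref{lem:dyn}(v). This gives the rough estimates
\begin{equation}\label{eq:rough}
|\mu_n(y)|\lesssim\omega^2\Lambda(s),\qquad|m_n|\lesssim\omega^2\Lambda(s)/\sqrt d .
\end{equation}
The scalar part of $A_0$ therefore has Frobenius norm $|\mu_0(y)|/\sqrt d\lesssim\eps\sqrt{\lambda_*}$. On the traceless part, $e^{-s\cL}$ acts as $e^{-hs}$. So \eqref{eq:frob} yields, for $\|B\|\le1$,
\begin{align}
\tr(BEA_n)&=e^{-hs}\tr(BA_0^2)+O(\eps\omega^2\Lambda(s)),\label{eq:overlap}\\
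\tr(BA_L^2)&=e^{-2h\tau}\tr(BA_0^2)+O(\eps\omega^2\lambda_*).\label{eq:decay}
\end{align}

\emph{Step 3 (size of the covariance error).} We identify $r$ in Lemma~\ref{lem:sample}(iii). The initial sample has $r=0$. Selection has $r=p$, because each particle is kept with probability $p+O(\eps)$ and the replacement law has second-moment matrix of Frobenius norm $O(\sqrt d)$.

For the move, Lemma~\ref{lem:dyn}(ii) gives $\cA q_{B,0}=-hq_{B,0}+O(\eps d)$ on $\cG$, uniformly over $\|B\|\le1$. By confinement, a chain started at a selected particle $x$ satisfies
\[
\|\EE X_LX_L^\top-I-e^{-h\tau}(xx^\top-I)\|_1\lesssim\eps d .
\]
Hence $r=e^{-h\tau}$. By Lemma~\ref{lem:weight}(ii), weighting changes $\tr(BA^2)$ by $O(\lambda_*^{3/2}/\sqrt d)=O(\eps\lambda_*)$. Combining these facts with \eqref{eq:decay} gives
\begin{equation}\label{eq:beta}
\tr\bigl(BA(\mu_{k,0})^2\bigr)=\beta_k\,\rho\,\frac{\tr B}d+O(\eps\omega^2\lambda_*),
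\end{equation}
where
\[
\beta_1=2-p^2,\qquad\beta_{k+1}=e^{-2h\tau}\beta_k+(1-e^{-2h\tau})+(1-p^2).
\]
The $\beta_k$ converge geometrically to $1+(1-p^2)/(1-e^{-2h\tau})$.

\emph{Step 4 (contraction of the ensemble).} Let $q\in\cF$ have eigenvalue $\gamma$, and put $\iota_q=\tr B/d$. Thus $\iota_y=1$, and $\iota_q=0$ otherwise. Insert \eqref{eq:rough}, \eqref{eq:overlap} and \eqref{eq:beta} into \eqref{eq:first}. Note that $|b^\top Em_n|\lesssim\eps^2\omega^2\Lambda(s)$, and that $F_B'(0)/d=O(\eps^2)$ when $\tr B=0$. For $z_n=\mu_n(q)$ we get
\[
d(z_{n+1}-z_n)=-\gamma z_n-\iota_q\,a\beta_k\rho\,e^{-hs}+O\bigl(\eps|z_n|+\eps\omega^2\Lambda(s)\bigr).
\]
The function $-\iota_qa\beta_k\rho\,(e^{-as}-e^{-hs})/(h-a)$ is $O(\Lambda(s))$ and solves this recursion within the stated error. Subtract it and apply \eqref{eq:comp}. With \eqref{eq:jump1}--\eqref{eq:jump2}, this gives
\[
\eta_k(q)=\bigl(e^{-\gamma\tau}+O(\eps\omega^2)\bigr)\eta_{k-1}(q)-\iota_q\,a\beta_k\rho\,\frac{e^{-a\tau}-e^{-h\tau}}{h-a}+O(\eps\omega^4\Lambda(\tau)).
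\]
Here the error in \eqref{eq:jump1} has been damped by $e^{-a_*\tau}$. Since $\eta_0(q)=O(\eps)$ and $\kappa\rho\lesssim\Lambda(\tau)$, iteration gives, for some $c>0$,
\begin{equation}\label{eq:final}
\eta_k(q)=-\iota_q\,\kappa\rho\,\bigl(1+O(e^{-ck})\bigr)+O(\eps\omega^4\Lambda(\tau)).
\end{equation}
As $\eps\omega^4\Lambda(\tau)\lesssim\mathcal E$, the case $q=y$, $k=T$ is \eqref{eq:energy}.

\emph{Step 5 (the normalizing constant).} We have
\[
\log(\widehat Z/Z)=\sum_{k=1}^T\bigl\{\log\eta_{k-1}(e^{g_k})-\log\pi(e^{g_k})\bigr\}.
\]
Since $|g_k|\lesssim\eps$ on $\cG$, both measures satisfy, up to negligible terms,
\[
\log\mu(e^{g_k})=\mu(g_k)+\tfrac12\mu(g_k^2)+O\bigl(\eps|\mu(g_k)|+\eps\mu(g_k^2)\bigr).
\]
Now $\pi(g_k)=0$ and $\pi(g_k^2)\lesssim\delta^2d\le\delta$. By \eqref{eq:second}, $|\bar\eta_{k-1}(g_k^2)|\lesssim\delta\eps\omega^2\Lambda(\tau)$. The coefficient of $y$ in $g_k$ is $-\tr D_k/(2d)$. Summing with \eqref{eq:final} gives
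\[
\log\frac{\widehat Z}Z=\frac{\kappa\rho}{2d}\sum_{k=1}^T\tr D_k+O\bigl(\delta\kappa\rho+\eps\omega^4\Lambda(\tau)\bigr).
\]
Finally $\det(I+D_k)=\det\Sigma_{k-1}/\det\Sigma_k$, so $\sum_k\tr D_k=\log(\det\Sigma_0/\det\Sigma_T)+O(\delta d)$. Since $\delta\kappa\rho\lesssim\eps\Lambda(\tau)$, this proves \eqref{eq:main}. \qed

\section*{S-F. Proof of Theorem~\ref{thm:pilot} (independent tuning)}

Condition on the first run. The kernels $K_k=P_k^L$ are then deterministic and preserve $\pi$. In this section $\eta_k$ and $\mu_{k,n}$ refer to the second run. Put $G_k=e^{g_k}/\pi(e^{g_k})$ and $z_k=\prod_{j\le k}\eta_{j-1}(G_j)$, so that $z_T=\widehat Z'/Z$. Induction along \eqref{eq:cycle} gives the standard identities \cite{delmoral}
\begin{equation}\label{eq:unb}
\EE[z_k\Psi_k\eta_{k-1}]=\EE[z_k\mu_{k,n}]=\EE[z_k\eta_k]=\pi .
\end{equation}
In particular $\EE z_T=1$.

\emph{Step 1 (spectral gap).} By Proposition~\ref{prop} we may assume $\|S_k-I\|\le\eps^2$ for all $k$. We use \cite[Theorem 1]{alpw}: for a potential with Hessian between $m_-I$ and $m_+I$, $m_->0$, the Metropolis kernel with increments $\mathcal N(0,\sigma^2I)$ has $L^2$ spectral gap at least $1.972\times10^{-4}\,m_-\sigma^2e^{-2m_+d\sigma^2}$. In the coordinates $S_k^{-1/2}x$, this shows that $K_k$ contracts mean-zero functions in $L^2(\pi)$ by a fixed factor $\vartheta<1$.

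\emph{Step 2 (backward functions).} Let $f_T=1$ and $f_{k-1}=\mathbf 1_\cG\,G_k\cdot(K_kf_k)\circ\phi_k\ge0$. The map $\phi_k$ sends $G_k\pi$ to $\pi$. Hence $\pi(f_{k-1})\le\pi(f_k)\le1$, and
\[
\|\mathbf 1_\cG G_k\,f\circ\phi_k\|_{L^2(\pi)}\le(1+O(\eps))\|f\|_{L^2(\pi)},\qquad\|\mathbf 1_\cG G_k-1\|_{L^2(\pi)}\lesssim\delta\sqrt d .
\]
The standard deviations under $\pi$ therefore satisfy $\operatorname{sd}(f_{k-1})\le(1+O(\eps))\vartheta\operatorname{sd}(f_k)+O(\delta\sqrt d)$, so they are all $O(\delta\sqrt d)$. By Cauchy--Schwarz, $\pi(f_k)-\pi(f_{k-1})\le\pi(G_k\mathbf 1_{\cG^c})^{1/2}\|f_k\|_{L^2(\pi)}$, which is negligible. Thus
\begin{equation}\label{eq:back}
\pi\bigl((K_kf_k-1)^2\bigr)\le\pi\bigl((f_k-1)^2\bigr)\lesssim\delta^2d\le1/T .
\end{equation}

\emph{Step 3 (fluctuations).} Consider the sequence
\[
\pi(f_0),\quad\eta_0(f_0),\quad\dots,\quad z_k\mu_{k,0}(K_kf_k),\quad z_k\eta_k(f_k),\quad\dots,\quad z_T .
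\]
It is a nonnegative submartingale, whose only drift comes from the indicators $\mathbf 1_\cG$. Its compensator has mean $1-\pi(f_0)$, which is negligible. By conditional independence, its two increments in cycle $k$ have conditional variances at most
\[
\frac{z_k}{N'}\cdot z_k\Psi_k\eta_{k-1}\bigl((K_kf_k-1)^2\bigr)\qquad\text{and}\qquad\frac{z_k}{N'}\cdot z_k\mu_{k,L}\bigl((f_k-1)^2\bigr).
\]
The first increment has variance $O(1/N')$. By \eqref{eq:unb} and \eqref{eq:back}, the predictable variation is $O_p(1)\max_kz_k/N'$.

Since $1\le2f+(f-1)^2$, we have $z_k\le2z_k\eta_k(f_k)+z_k\eta_k((f_k-1)^2)$. The maximum over $k$ of the first term is $O_p(1)$ by Doob's inequality. The sum over $k$ of the second has bounded mean. The predictable variation is thus $O_p(1/N')$. Stopping before it exceeds a large multiple of $1/N'$ shows that the martingale part is $O_p(N'^{-1/2})$. \qed

\section*{S-G. Proof of Theorem~\ref{thm:lift} (eigenvalue repair)}

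Put $v(x)=x^\top\Sigma^{-1}M\Sigma^{-1}x/d$ and $w=\tr(\Sigma^{-1}M)/d$. For a point $x\sim\pi_\Sigma$ independent of $M$, the difference $v(x)-w$ would tend to zero. We show that this fails for the ensemble, and that the chain then loses energy.

\emph{Step 1 (a positive overlap).} We claim that, for some $c_1>0$ and all large $d$,
\begin{equation}\label{eq:pos}
\EE\,\frac1N\sum_{i\in J}\bigl(v(x_i)-w\bigr)\ge c_1 .
\end{equation}
Replacing $M$ by $\bar M=\sum_j\bar\sigma_ju_ju_j^\top$ changes the left side by $o(1)$. Indeed, $\|M-\bar M\|_1/d\to0$ in $L^2$, and $\|N^{-1}\sum_ix_ix_i^\top\|$ is bounded in $L^2$. We may also discard the event $|J|<d+2$ and condition on the counts.

The computation is of Stein--Haff type \cite{haff}. Let $s_1<\dots<s_d$ be the eigenvalues of $S$, and let $\tilde x_i=x_i-N^{-1}\sum_jn_jx_j$. With $r_{jl}=(\bar\sigma_j-\bar\sigma_l)/(s_j-s_l)\ge0$, the differentials in $x_i$ are
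\[
\mathrm dS=\frac{n_i}N\bigl(\mathrm dx_i\,\tilde x_i^\top+\tilde x_i\,\mathrm dx_i^\top\bigr),\qquad\mathrm d\bar M=\sum_{j\ne l}r_{jl}\,(u_j^\top\mathrm dS\,u_l)\,u_ju_l^\top .
\]
The divergence of $\bar M$ in $x_i$ is therefore $(n_i/N)K\tilde x_i$, where $K=\sum_l(\sum_{j\ne l}r_{jl})u_lu_l^\top$. Gaussian integration by parts gives
\[
d\,\EE\sum_{i\in J}\bigl(v(x_i)-w\bigr)=\EE\sum_i\frac{n_i}N\tilde x_i^\top K\Sigma^{-1}x_i=\EE\tr(SK\Sigma^{-1}).
\]
The matrix $SK$ is positive semidefinite, and
\[
\tr(SK)=\sum_{j<l}r_{jl}(s_j+s_l)\ge\sum_{j<l}(\bar\sigma_l-\bar\sigma_j)\ge d^2/\Gamma .
\]
This proves \eqref{eq:pos} with $c_1=c/(2\Gamma^2)$.

It remains to justify the integration by parts. The matrix $\bar M$ is a bounded semialgebraic function of $(x_i)_{i\in J}$, smooth wherever $S$ has simple spectrum. The data with singular $S$ have codimension $|J|-d\ge2$. Elsewhere the map to $S$ is a submersion, and symmetric matrices with a repeated eigenvalue have codimension two. Almost every coordinate line thus avoids the singularities. Along such a line, each entry of $\bar M$ is smooth and has a number of monotone pieces bounded independently of the line. Its total variation is therefore uniformly bounded, which gives the required integrability.

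\emph{Step 2 (a positive fraction of particles).} The variables $v(x_i)-w$ are bounded in $L^2$. Given the counts, the chosen particle $X_0$ equals $x_i$ with probability $n_i/N\ge1/N$ for $i\in J$. By \eqref{eq:pos} and Cauchy--Schwarz,
\[
\PP\bigl(v(X_0)-w\ge c_1/2\bigr)\ge c_2>0 .
\]

\emph{Step 3 (loss of energy).} Let $\mathsf e(x)=x^\top\Sigma^{-1}x$. Given $M$ and the current point $x$, the proposed increment of $\mathsf e$ is within $O(d^{-1/2})$ in $L^2$ of a variable $Y\sim\mathcal N(\ell^2w,4\ell^2v(x))$. The map $r\mapsto r\alpha(r)$ is Lipschitz, so the drift of $\mathsf e$ is $\EE[Y\alpha(Y)]+o(1)$. The density $f$ of $Y$ satisfies $f(-r)=f(r)e^{-rw/(2v)}$. Hence
\[
\EE[Y\alpha(Y)]=\int_0^\infty rf(r)\bigl(e^{-r/2}-e^{-rw/(2v)}\bigr)\,dr<0\qquad\text{if }v>w .
\]
By compactness, the drift is at most $-c_3<0$ on the set $\{v-w\ge c_1/4,\ \mathsf e\le3d\}$, for large $d$.

Each jump of the chain has conditional second moment $O(1)$. Its conditional mean has norm $O(d^{-1/2})$, since each one-dimensional projection of the proposal has variance $O(1/d)$. For $\tau\le1$, Doob's inequality gives $\EE\max_{n\le\tau d}|X_n-X_0|^2\lesssim\tau d$. Choose $\tau_0$ small. With probability at least $c_2/2$, the chain then stays in the above set for all $n\le\tau_0d$.

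We have $\mathsf e(X_0)=d+O_p(\sqrt d)$, and the martingale part of $\mathsf e(X_n)$, stopped on leaving that set, is $O_p(\sqrt d)$. For fixed $\tau\in(0,\tau_0]$ it follows that
\[
\nu_{d,\tau}\bigl(\mathsf e\le d-c_3\tau d/2\bigr)\ge c_2/2-o(1).
\]
Under $\pi_\Sigma$ this event has probability tending to zero. The theorem holds with $c_0=c_2/2$. \qed

\end{document}
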